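# First-Order Universal Solutions in OWL 2 QL Knowledge Base Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge base exchange, a universal solution describes exactly the translations of the models of a source knowledge base. For OWL 2 QL it often fails to exist. We ask when the target language is to blame, that is, when *some first-order sentence* is a universal solution. We show that in this case an ABox with nulls, negated atoms and disjunctions of at most two inequalities is one as well. Our main result is that the question is undecidable, already for a fixed mapping without disjointness and a fixed source TBox with a single disjointness assertion. The same holds for checking a given candidate, and for every target language between ABoxes with nulls and two inequalities and full first-order logic. For ordinary ABoxes with nulls, these two problems are known to be in ExpTime and NP, respectively. If the source TBox has no disjointness and the mapping negates only concept names and guarded roles, we show that existence of a first-order universal solution is in ExpTime, and coNP-complete in data complexity.

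## 1 Introduction

Information organized under one vocabulary must often be made available under another. In *data exchange*, a mapping relates the two vocabularies, and one materializes a target database that reflects the source [FKMP05]. In *knowledge base exchange*, the source is a knowledge base (KB) with many models [APR11]. The most faithful outcome is then a *universal solution*, whose models are exactly the translations of the source models.

Arenas, Botoeva, Calvanese and Ryzhikov [ABCR13, ABCR16] studied this notion for OWL 2 QL, that is, for the description logic $\textit{DL-Lite}_{\mathcal R}$ [CDL+07]. Their universal solutions are ABoxes, possibly with labeled nulls, and they can fail to exist for two reasons. The source may require an infinite structure that cannot be folded into a finite one. Or disjointness assertions may imply negative facts, which an ABox cannot state. The conclusions of [ABCR13] observe that inequalities and negated atoms would give more universal solutions, and leave that case open.

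We ask a question that does not depend on a particular extension of the ABox language: *when can the result of an exchange be written in first-order logic at all?* A compactness argument shows that ABoxes with a little negative information already express every such result. Deciding whether there is one turns out to be impossible, and one disjointness assertion in a fixed source TBox is enough for this. Consequently, every first-order target language that extends ABoxes with nulls by inequalities loses decidability. Guarded disjointness in the mapping behaves differently: for it we obtain an exponential-time algorithm.

Section 2 recalls the basic notions and Section 3 states the problems. Section 4 summarizes the results and relates them to earlier work. Section 5 characterizes first-order universal solutions, Section 6 studies their existence, and Section 7 concludes. All proofs are in the appendix.

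## 2 Preliminaries

We use the framework of [ABCR13]. A *basic role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or $\exists R$ for a basic role $R$. A *TBox* is a finite set of inclusions $E\sqsubseteq E'$ and *disjointness assertions* $E\sqsubseteq\neg E'$, where $E,E'$ are two basic concepts or two basic roles. It is *positive* if it has no disjointness assertions.

An *ABox* is a finite set of assertions $B(a)$ and $R(a,b)$, with $B,R$ basic and $a,b$ constants. An *extended ABox* may also use labeled nulls, which are read existentially. A KB is a pair $\langle\mathcal T,\mathcal A\rangle$ of a TBox and an ABox. The semantics is the usual one, without the unique name assumption.

A *mapping* is a triple $\mathcal M=(\Sigma_1,\Sigma_2,\mathcal T_{12})$. Here $\Sigma_1,\Sigma_2$ are disjoint signatures, and $\mathcal T_{12}$ is a TBox with left-hand sides over $\Sigma_1$ and right-hand sides over $\Sigma_2$. For interpretations $\mathcal I$ of $\Sigma_1$ and $\mathcal J$ of $\Sigma_2$, we write $(\mathcal I,\mathcal J)\models\mathcal T_{12}$ if they agree on all constants and $E^{\mathcal I}\subseteq F^{\mathcal J}$ for every $E\sqsubseteq F$ in $\mathcal T_{12}$, where $F$ may be negated. The two domains may differ.

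We call $\mathcal J$ a *translation* of a source KB $\mathcal K_1=\langle\mathcal T_1,\mathcal A_1\rangle$ if $(\mathcal I,\mathcal J)\models\mathcal T_{12}$ for some model $\mathcal I$ of $\mathcal K_1$. We assume throughout that $\mathcal K_1$ is consistent. This can be checked in polynomial time, and otherwise there are no translations.

For a word $w=R_1\cdots R_m$ of basic roles, a *$w$-walk* in $\mathcal I$ is a sequence $x_0,\dots,x_m$ with $(x_{j-1},x_j)\in R_j^{\mathcal I}$ for all $j$. It is *closed* if $x_0=x_m$.

## 3 Exchanging Knowledge Bases into First-Order Logic

### 3.1 Target languages with negative information

A *first-order (FO) universal solution* for $\mathcal K_1$ under $\mathcal M$ is a first-order sentence over $\Sigma_2$, constants and equality whose models are exactly the translations of $\mathcal K_1$. The universal solutions of [ABCR13] are special cases.

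A *signed ABox* is an extended ABox that may also contain negated assertions $\neg B(x)$ and $\neg R(x,y)$, and *clauses* $x\ne y$ or $x\ne y\vee x'\ne y'$. All terms are constants or nulls. We identify a signed ABox with its existential closure.

**Example 3.1.** Let $\mathcal T_1=\{F\sqsubseteq\neg G\}$, $\mathcal A_1=\{F(a),G(b)\}$ and $\mathcal T_{12}=\{F\sqsubseteq F',\,G\sqsubseteq G'\}$. This instance, from [ABCR13], has no universal solution in the sense of that paper. The signed ABox $\{F'(a),G'(b),a\ne b\}$ is an FO universal solution.

### 3.2 The decision problems

Fix a target language. The *non-emptiness* problem asks whether a given $\mathcal K_1$ has a universal solution in that language under a given $\mathcal M$. The *membership* problem asks whether a given candidate is one. We call $(\mathcal T_1,\mathcal M)$ a *setting*, and speak of *data complexity* when the setting is fixed.

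A setting is *guarded* if $\mathcal T_1$ is positive and each disjointness assertion in $\mathcal T_{12}$ has one of the following forms:

- $B\sqsubseteq\neg A$, where $A$ is a concept name;
- $R\sqsubseteq\neg S$, where $\mathcal T_{12}$ also contains $R\sqsubseteq S'$ for some basic role $S'$.

## 4 Our Contributions

For extended ABoxes, membership is NP-complete, and non-emptiness is PSpace-hard and in ExpTime [ABCR13, ABCR16]. These bounds allow arbitrary disjointness assertions, because an instance that needs negative information in the target is rejected by a polynomial-time test. Figure 1 shows what happens when such information can be expressed.

| Disjointness assertions | Non-emptiness for FO universal solutions |
|---|---|
| none | the same problem as for extended ABoxes |
| only in the mapping, guarded | in ExpTime; coNP-complete in data complexity |
| one, in the source TBox | undecidable for a fixed setting, as is membership |

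*Figure 1: The results of Theorems 5.1, 6.3 and 6.1, respectively.*

The closest undecidability results concern queries. Entailment of conjunctive queries with inequalities is undecidable over DL-Lite with role inclusions [GIKK15], and there are recent results for inequalities and safe negation without role inclusions [MO25, MO26]. As in [MO25], we reduce from a word problem and detect a violated relation by an inequality. As in all three papers, auxiliary structure lets one conjunctive pattern act as a union of patterns. Our non-emptiness problem, however, has no query in its input, and our membership problem asks for an equivalence rather than an entailment.

The question is also related to boundedness of fixed points. Theorem 5.1 is an analogue of the Barwise–Moschovakis theorem [BM78], and letting a detected error trivialize a recursion is a familiar device [GMSV93]. Boundedness is undecidable for universal formulas with equality [Ott06], but such formulas have Boolean connectives and variables that OWL 2 QL lacks. Our reduction has to work with one disjointness assertion and no disjunction, and the instance must be supplied by the ABox alone.

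For guarded logics there are general decidability results on boundedness and definability [BOW14, BCCV15, BBV19]. Our contribution in the guarded case is the single-exponential bound and the exact data complexity.

## 5 Characterizing First-Order Universal Solutions

A *universal model* of $\mathcal K_1$ is a model $\mathcal U$ that has a homomorphism into every model of $\mathcal K_1$. We let it interpret only the constants of $\mathcal A_1$, each as itself, and regard its other elements as nulls.

The standard example is the *unfolding* $\mathcal U_\infty$. Let $\mathcal T_1^+$ be the positive part of $\mathcal T_1$. The elements of *depth* $n\ge0$ are the words $aR_1\cdots R_n$ such that $a$ occurs in $\mathcal A_1$ and, if $n\ge1$,
$$\langle\mathcal T_1^+,\mathcal A_1\rangle\models\exists R_1(a)\quad\text{and}\quad\mathcal T_1^+\models\exists R_i^-\sqsubseteq\exists R_{i+1}\ \text{ for } 1\le i<n.$$
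The constants satisfy the facts entailed by $\langle\mathcal T_1^+,\mathcal A_1\rangle$. An element $\sigma R$ is in a concept name $A$ if $\mathcal T_1^+\models\exists R^-\sqsubseteq A$, and $(\sigma,\sigma R)$ is in a basic role $S$ if $\mathcal T_1^+\models R\sqsubseteq S$. There are no other facts.

For a universal model $\mathcal U$, let $\Theta(\mathcal U)$ consist of the following assertions, where tuples have length one or two.

1. For $E\sqsubseteq F$ in $\mathcal T_{12}$, with $F$ possibly negated, and $\bar x\in E^{\mathcal U}$, include $F(\bar x)$. Call an element *visible* if it is a constant or occurs in such an assertion.
2. For $E\sqsubseteq\neg E'$ in $\mathcal T_1$, $\bar x\in E^{\mathcal U}$ and $\bar y\in E'^{\,\mathcal U}$, form the disjunction of $x_i\ne y_i$ over the coordinates at which $\bar x$ and $\bar y$ differ. Include this clause if all elements that it mentions are visible.

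The clauses are non-empty because $\mathcal U\models\mathcal T_1$. Put $\Theta=\Theta(\mathcal U_\infty)$. Let $\Theta_n$ be the part of $\Theta$ that mentions only elements of depth at most $n$. It is finite, hence a signed ABox.

**Theorem 5.1.** *$\mathcal K_1$ has an FO universal solution under $\mathcal M$ if and only if some $\Theta_n$ is a universal solution.*

Without disjointness assertions, $\Theta_n$ is an extended ABox, so first-order logic gives no additional universal solutions.

Call a translation $\mathcal J$ *finitely supported* if some substitution with finite range satisfies $\Theta$ in $\mathcal J$. Both results of Section 6 rest on the following criterion.

**Proposition 5.2.** *Suppose that no right-hand side in $\mathcal T_{12}$ has the form $\neg\exists S$. Then $\mathcal K_1$ has an FO universal solution if and only if every translation is finitely supported.*

For extended ABoxes, it suffices to try to fold one canonical model [ABCR13]. The next example shows why all translations now matter.

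**Example 5.3.** Let $\mathcal T_1$ consist of
$$\exists o^-\sqsubseteq\exists d_1,\quad \exists o^-\sqsubseteq\exists d_2,\quad \exists d_1^-\sqsubseteq A,\quad \exists d_2^-\sqsubseteq B,\quad A\sqsubseteq\neg B,\quad \exists o^-\sqsubseteq\exists r,\quad \exists r^-\sqsubseteq\exists r.$$
Map the roles $c,d_1,d_2$ to $C$ and the roles $l,r$ to $L$. Let $\mathcal A_1=\{\exists o(a),l(a,a),c(a,b),c(a,b')\}$.

The translations are the models of $\mathcal A_2=\{L(a,a),C(a,b),C(a,b')\}$ in which some element with two distinct $C$-successors starts an infinite $L$-walk. If $b\ne b'$, then $a$ is such an element and the translation is finitely supported. If $b=b'$, the only such walk may visit infinitely many elements. So there is no FO universal solution. After adding $A(b)$ and $B(b')$ to the source, $\mathcal A_2\cup\{b\ne b'\}$ is one.

## 6 Computing First-Order Universal Solutions

### 6.1 Disjointness in the source TBox

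In Example 5.3, an inequality allows an infinite requirement to be met at a place where it folds. We use this effect to enforce the relations of a group.

The source demands an element with two properties. It starts a walk of a fixed shape that is not closed, and it has an $L$-successor from which the generators of the group can be applied forever. Every element generated in this way has an $L$-successor at which the same process folds onto two elements. If a relator labels a walk that is not closed, one end of this walk has both properties, and the translation is finitely supported. Otherwise, the generated elements carry an action of the group. The same disjointness assertion forces the root of this action, unless it folds, to be a particular constant. There the ABox spells out a word.

**Theorem 6.1.** *There are a TBox $\mathcal T_1$ with a single disjointness assertion, between two concept names, a positive mapping $\mathcal M$, and a finitely presented group $\Gamma$ with undecidable word problem, such that the following holds. From a word $u$ one can compute in polynomial time an ABox $\mathcal A_u$ and an extended ABox $\mathcal A_u^*$ with two added inequalities such that:*

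1. *if $u=1$ in $\Gamma$, then $\mathcal A_u^*$ is a universal solution for $\langle\mathcal T_1,\mathcal A_u\rangle$ under $\mathcal M$;*
2. *if $u\ne1$ in $\Gamma$, then $\langle\mathcal T_1,\mathcal A_u\rangle$ has no FO universal solution under $\mathcal M$.*

*The same holds with a single disjointness assertion between two role names, with two clauses in place of the two inequalities.*

Because the two cases are so far apart, the choice of target language does not matter.

**Corollary 6.2.** *There is a fixed setting, with one disjointness assertion, in which non-emptiness and membership are undecidable for every class of FO sentences that contains all extended ABoxes with two inequalities.*

### 6.2 Disjointness in the mapping

In a guarded setting, we search for a forest-shaped translation that is not finitely supported. The absence of a finite support is a global property, since a substitution may move both up and down the trees. We certify it by a preorder along which every attempt to satisfy $\Theta$ can be forced to descend. Such a preorder can be assembled edge by edge, much like the annotations of two-way automata [Var98]. Type elimination then gives the upper bounds.

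**Theorem 6.3.** *For guarded settings, non-emptiness for FO universal solutions is in ExpTime. It is in coNP for every fixed guarded setting, and coNP-hard for some fixed guarded setting.*

The problem is also PSpace-hard. This follows from Theorem 5.1 and the reduction in [ABCR13], which uses no disjointness.

## 7 Conclusions

Signed ABoxes express every first-order result of an OWL 2 QL exchange. With one disjointness assertion in the source, no algorithm can tell whether such a result exists or verify a proposed one. For guarded settings, existence can be decided within the time bound known for extended ABoxes.

We have not settled decidability for positive source TBoxes whose mappings contain assertions $B\sqsubseteq\neg\exists S$ or unguarded assertions $R\sqsubseteq\neg S$. Theorem 5.1 covers these settings, but our algorithm does not.

## A Preliminary Results

**Lemma A.1.** *Let $\mathcal U$ be a universal model of $\mathcal K_1$. Then $\mathcal J$ is a translation of $\mathcal K_1$ if and only if some substitution satisfies $\Theta(\mathcal U)$ in $\mathcal J$.*

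**Proof.** ($\Rightarrow$) Let $\mathcal I\models\mathcal K_1$ and $(\mathcal I,\mathcal J)\models\mathcal T_{12}$, and let $h:\mathcal U\to\mathcal I$ be a homomorphism. For an assertion of the first kind, $h(\bar x)\in E^{\mathcal I}\subseteq F^{\mathcal J}$. In particular, $h$ sends the visible elements into $\Delta^{\mathcal J}$. For a clause, $h(\bar x)\in E^{\mathcal I}$ and $h(\bar y)\in E'^{\,\mathcal I}$, so these tuples differ at some coordinate. Then $\bar x$ and $\bar y$ differ there too, and the clause holds.

($\Leftarrow$) Let $h$ satisfy $\Theta(\mathcal U)$ in $\mathcal J$. Extend $h$ by sending the invisible elements to pairwise distinct new objects outside $\Delta^{\mathcal J}$. Define $\mathcal I_h$ on $\Delta^{\mathcal J}$ together with these objects. It interprets constants as $\mathcal J$ does, and every source name by the $h$-image of its extension in $\mathcal U$.

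Then $E^{\mathcal I_h}=h(E^{\mathcal U})$ for every basic concept or role $E$. Hence $\mathcal I_h$ satisfies $\mathcal A_1$ and $\mathcal T_1^+$, and $(\mathcal I_h,\mathcal J)\models\mathcal T_{12}$. Now take $E\sqsubseteq\neg E'$ in $\mathcal T_1$, $\bar x\in E^{\mathcal U}$ and $\bar y\in E'^{\,\mathcal U}$. If the corresponding clause is in $\Theta(\mathcal U)$, then $h(\bar x)\ne h(\bar y)$. If it is not, then for some $i$ the elements $x_i,y_i$ are distinct and one of them is invisible, so again $h(x_i)\ne h(y_i)$. Thus $\mathcal I_h\models\mathcal K_1$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

Each $\Theta_n$ is an FO sentence, which gives one direction. Conversely, let $\varphi$ be an FO universal solution. Treat nulls as new constants. By Lemma A.1, $\Theta\models\varphi$, so by compactness $\Theta_n\models\varphi$ for some $n$. As $\varphi$ contains no nulls, every model of the signed ABox $\Theta_n$ is a translation. Every translation satisfies $\Theta_n$, again by Lemma A.1. ∎

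### B.2 Proof of Proposition 5.2

($\Rightarrow$) By Theorem 5.1, some $\Theta_n$ is a universal solution. Let $\mathcal J$ be a translation, and fix a substitution satisfying $\Theta_n$ in it. Take a finite induced substructure $\mathcal J_0$ that contains the constants of $\mathcal A_1$, the values of the nulls of $\Theta_n$, and a witness for each assertion $\exists S(x)$ of $\Theta_n$. Interpret the remaining constants arbitrarily in $\mathcal J_0$.

Then $\mathcal J_0\models\Theta_n$, so $\mathcal J_0$ is a translation, and some $h$ satisfies $\Theta$ in $\mathcal J_0$. By assumption, every assertion of $\Theta$ is quantifier-free or existential. Hence $h$, which has finite range, also satisfies $\Theta$ in $\mathcal J$.

($\Leftarrow$) Suppose that $h$ has finite range and satisfies $\Theta$ in some $\mathcal J$. Identifying the nulls that have the same $h$-value turns $\Theta$ into a finite set, that is, a signed ABox $\delta_h$. It is true in $\mathcal J$, and all its models are translations by Lemma A.1.

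By assumption, $\Theta$ together with the negations of all sentences $\delta_h$ is unsatisfiable. By compactness, $\Theta$ entails a finite disjunction of them. This disjunction is an FO universal solution. ∎

## C Proofs in Section 6.1

### C.1 The construction

There is a finitely presented group for which no algorithm decides whether a given word equals $1$ [Nov55, Boo59]. In its presentation, replace each generator by a product of two new generators. This presents the free product $\Gamma$ of that group with a free group. So $\Gamma$ has undecidable word problem, and is therefore infinite. All its relators have even length, which we take to be positive.

Regard the generators of $\Gamma$ as source role names, and let $\Lambda$ consist of them and their inverses. The *inverse* of a word of basic roles is obtained by reversing it and inverting each letter. Let $p,e$ be further role names, and let $W_0$ consist of

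- the relators and their inverses,
- the words $gg^-$ for $g\in\Lambda$, and
- the word $p^-p$.

The set $W_0$ is closed under inverses. Put $W=W_0\cup\{ee\}$.

Concatenate the words of $W$, in any order, into a word $R_1\cdots R_m$. We call these factors its *blocks*. Obtain $I_1\cdots I_m$ by replacing each block, of length $2\ell$ say, by the *idle word* $i_1(i_2i_2^-)^{\ell-1}i_1^-$, where $i_1,i_2$ are new role names.

The source has concept names $A,B,H,X,Y,Z$ and the further role names $o,r,l,s$, $d_1,\dots,d_m$, and $f_g$ for $g\in\Lambda$. The TBox $\mathcal T_1$ is as follows, where $g\in\Lambda$ and $1\le j<m$:

$$
\begin{array}{ll}
(1)& \exists o^-\sqsubseteq A,\quad A\sqsubseteq\exists d_1,\quad \exists d_j^-\sqsubseteq\exists d_{j+1},\quad \exists d_m^-\sqsubseteq B,\quad A\sqsubseteq\exists r\\
(2)& \exists r^-\sqsubseteq H\\
(3)& H\sqsubseteq X,\quad H\sqsubseteq\exists e,\quad \exists e^-\sqsubseteq Z\\
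(4)& X\sqsubseteq Y,\quad X\sqsubseteq\exists f_g,\quad \exists f_g^-\sqsubseteq X,\quad f_g\sqsubseteq g\\
(5)& Y\sqsubseteq\exists i_1,\quad \exists i_1^-\sqsubseteq\exists i_2,\quad Y\sqsubseteq\exists l,\quad \exists l^-\sqsubseteq Z\\
(6)& Z\sqsubseteq Y,\quad Z\sqsubseteq\exists s,\quad \exists s^-\sqsubseteq Z,\quad s\sqsubseteq s^-,\quad s\sqsubseteq e,\quad s\sqsubseteq l,\quad s\sqsubseteq g\\
(7)& A\sqsubseteq\neg B
\end{array}
$$

The target has role names $L,C_1,\dots,C_m$, and $\hat g$ for each generator $g$. The mapping consists of
$$g\sqsubseteq\hat g,\qquad r\sqsubseteq L,\qquad l\sqsubseteq L,\qquad d_j\sqsubseteq C_j,\qquad R_j\sqsubseteq C_j,\qquad I_j\sqsubseteq C_j$$
for all generators $g$ and $1\le j\le m$.

For $u=u_1\cdots u_k\in\Lambda^*$, the ABox $\mathcal A_u$ has constants $a=a_0,a_1,\dots,a_k$ and $c$. Its assertions are
$$\exists o(a),\quad B(a),\quad p(a,a),\quad p(a_k,c),\quad Z(c),$$
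$$Y(a_j)\ \ (0\le j\le k),\qquad u_j(a_{j-1},a_j)\ \ (1\le j\le k).$$

Let $\mathcal K_u=\langle\mathcal T_1,\mathcal A_u\rangle$. Let $\mathcal K'_u$ be the same KB with (2) replaced by
$$(2')\qquad\exists r^-\sqsubseteq Z.$$

### C.2 Proof of Theorem 6.1

We need three lemmas.

**Lemma C.1.** *For every $u$, the KB $\mathcal K_u'$ has a universal solution $\mathcal A_u^*$ that is an extended ABox with two inequalities and is computable in polynomial time.*

**Proof.** Build a finite structure $\mathcal F$ from $\mathcal A_u$, using new elements throughout.

1. Add an $o\,d_1\cdots d_m$-walk $a,y_0,\dots,y_m$.
2. Add an $r$-successor of $y_0$ and an $l$-successor of each $a_j$, and put these successors in $Z$.
3. For each of these successors $t$, and for $t=c$, add $t'\in Z$ with $s(t,t')$ and $s(t',t)$.
4. Attach an $i_1i_2$-walk to each $a_j$ and to each element of $Z$.
5. Close under the positive inclusions of $\mathcal K'_u$ whose right-hand side is a concept name or a basic role.

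In $\mathcal F$ we have $A=\{y_0\}$ and $B=\{a,y_m\}$, while $H$, $X$ and all $f_g$ are empty. The elements of $Z$ satisfy $\exists l$ because $s\sqsubseteq l$. Thus $\mathcal F\models\mathcal K_u'$.

Every step can be matched in any model of $\mathcal K'_u$, where step 3 uses $s\sqsubseteq s^-$. So $\mathcal F$ is a universal model. By Lemma A.1, $\mathcal A_u^*=\Theta(\mathcal F)$ is a universal solution. It consists of positive role assertions together with $y_0\ne a$ and $y_0\ne y_m$. ∎

**Lemma C.2.** *If $u=1$ in $\Gamma$, then $\mathcal K_u$ and $\mathcal K_u'$ have the same translations.*

**Proof.** Given a model of $\mathcal K'_u$, reinterpret $H$ and $X$ as $Z$, and each $f_g$ as $s$. By (2′) and (6), the result is a model of $\mathcal K_u$. The changed names do not occur in the mapping. Hence every translation of $\mathcal K_u'$ is a translation of $\mathcal K_u$.

Conversely, let $\mathcal I\models\mathcal K_u$ and $(\mathcal I,\mathcal J)\models\mathcal T_{12}$. We omit the superscript $\mathcal I$. A *defect* is a $w$-walk in $\mathcal I$, for some $w\in W$, from $y\in Y$ to $z\in Y$ with $y\notin\{a,z\}$.

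*Case 1: there is a defect.* By (5), every idle word labels a closed walk at every element of $Y$. Follow idle words at $y$ for the blocks before $w$, then follow the defect, and then follow idle words at $z$ for the remaining blocks. This gives a $C_1\cdots C_m$-walk $y=y_0,\dots,y_m=z$ in $\mathcal J$. Let $t\in Z$ be an $l$-successor of $y$. Reinterpret
$$o=\{(a,y)\},\quad A=\{y\},\quad B=\{a,z\},\quad d_j=\{(y_{j-1},y_j)\},\quad r=\{(y,t)\}.$$
Then (1), (2′), (7) and $\mathcal A_u$ hold, and (3)–(6) do not mention the changed names. The mapping is still satisfied, since $(y,t)\in L^{\mathcal J}$ and $(y_{j-1},y_j)\in C_j^{\mathcal J}$. So $\mathcal J$ is a translation of $\mathcal K'_u$.

*Case 2: there is no defect.* We show that $H\subseteq Z$. Then $\mathcal I$ satisfies (2′) and is itself a model of $\mathcal K_u'$.

Let $x\in H$. By (3) and (6), there is an $ee$-walk from $x\in Y$ to some $t\in Z\subseteq Y$. It is not a defect, so $x=t$ or $x=a$. In the first case we are done. Assume therefore that $x=a$, so that $a\in X$.

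We first observe:

> $(*)$ For $w\in W_0$, every $w$-walk with both ends in $Y$ is closed.

Indeed, if the ends were distinct, one of them would differ from $a$. As $W_0$ is closed under inverses, the walk or its reverse would be a defect.

Applying $(*)$ to $g^-g$ shows that no element has two $g$-successors in $Y$, for any $g\in\Lambda$. By (4), each $v\in X$ therefore has exactly one $g$-successor $v\cdot g$ in $Y$, and this successor lies in $X$. Applying $(*)$ to the words $gg^-$ and to the relators shows that these maps define a right action of $\Gamma$ on $X$.

Since $a_j\in Y$ is a $u_j$-successor of $a_{j-1}$, induction gives $a_j=a\cdot u_1\cdots u_j$. As $u=1$, we get $a_k=a$. The assertions $p(a,a)$ and $p(a_k,c)$ now give a $p^-p$-walk from $a$ to $c$. By $(*)$, $x=a=c\in Z$. ∎

**Lemma C.3.** *If $u\ne1$ in $\Gamma$, then some translation of $\mathcal K_u$ is not finitely supported.*

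**Proof.** Let $D=\Gamma\cup\{\star\}$. The domain of $\mathcal I$ consists of $D$, two new elements $x',x''$ for each $x\in D$, and new elements $z_0,\dots,z_m$. Interpret $a_j$ as the group element $u_1\cdots u_j$, so that $a$ is $1$, and interpret $c$ as $\star$. Put

$$
\begin{array}{l}
A=\{z_0\},\quad B=\{1,z_m\},\quad H=\{1\},\quad X=\Gamma,\quad Y=D,\quad Z=\{\star\},\\
o=\{(1,z_0)\},\quad d_j=\{(z_{j-1},z_j)\},\quad r=\{(z_0,1)\},\quad l=D\times\{\star\},\\
s=\{(\star,\star)\},\quad e=\{(1,\star),(\star,\star)\},\quad p=\{(1,1),(u,\star)\},\\
i_1=\{(x,x'):x\in D\},\quad i_2=\{(x',x''):x\in D\},\\
f_g=\{(\gamma,\gamma g):\gamma\in\Gamma\}\ \text{ for } g\in\Lambda,\qquad g=f_g\cup s\ \text{ for each generator } g.
\end{array}
$$

By inspection, $\mathcal I\models\mathcal K_u$. Let $\mathcal J$ have the same domain and constants, and let it interpret each target role as the union of the source roles mapped to it. Then $\mathcal J$ is a translation.

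*Claim. Every $C_1\cdots C_m$-walk in $\mathcal J$ that starts at some $x\in D\setminus\{1\}$ is closed.*

It suffices to show this for the part of the walk that corresponds to one block $w$. No $C_j$-edge connects an element $z_i$ with the rest of the domain, so no $d_j$-edge is used. If the first step is an $i_1$-edge to $x'$, the walk must follow the whole idle word, because no $R_j$-edge touches $x'$ or $x''$. It then returns to $x$.

Otherwise the walk stays in $D$, because $i_1$ is the only role among the $R_j$ and $I_j$ that leaves $D$, and it occurs only at the first position of a block. So the walk is a $w$-walk in $\mathcal I$. If $w$ is a relator, the inverse of a relator, or $gg^-$, it is closed, both in $\Gamma$ and at $\star$. If $w=p^-p$, it is closed because $u\ne1$ makes $p$ a partial function. If $w=ee$, then $x\ne1$ forces $x=\star$, and the walk is closed. This proves the claim.

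Let $h$ satisfy $\Theta$ in $\mathcal J$, and consider the model $\mathcal I_h$ of $\mathcal K_u$ from the proof of Lemma A.1. By $\exists o(a)$, (1) and (2), there is $y\in A^{\mathcal I_h}$ that starts a $C_1\cdots C_m$-walk ending in $B^{\mathcal I_h}$ and has an $L$-successor in $H^{\mathcal I_h}$. Only $z_0$ and the elements of $D$ have $L$-successors.

Suppose that $y\in D$. Since $1\in B^{\mathcal I_h}$, (7) gives $y\ne1$. By the claim, $y\in B^{\mathcal I_h}$, which contradicts (7). Hence $y=z_0$, and its only $L$-successor $1$ lies in $H^{\mathcal I_h}\subseteq X^{\mathcal I_h}$.

By (4) and the inclusions $g\sqsubseteq\hat g$, if $\gamma\in\Gamma$ is in $X^{\mathcal I_h}$, then so is $\gamma g$ for every $g\in\Lambda$. Thus $\Gamma\subseteq X^{\mathcal I_h}$. So the range of $h$ contains the infinite set $\Gamma$. ∎

Item 1 of the theorem follows from Lemmas C.1 and C.2. Item 2 follows from Lemma C.3 and Proposition 5.2.

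It remains to treat role disjointness. In both KBs, replace (7) by
$$A\sqsubseteq\exists k_1,\qquad B\sqsubseteq\exists k_2,\qquad k_1\sqsubseteq\neg k_2,$$
with new role names $k_1,k_2$. Map $k_1$, $k_2$ and $i_1$ to a new target role $K$. The proofs change as follows.

- In Lemma C.1, give $y_0$ a new $k_1$-successor, and give $a$ and $y_m$ new $k_2$-successors. Then $\Theta(\mathcal F)$ has two clauses.
- In Case 1 of Lemma C.2, let $k_1$ consist of an $i_1$-edge leaving $y$, and let $k_2$ consist of $i_1$-edges leaving $a$ and $z$. These sets are disjoint because $y\notin\{a,z\}$.
- In Lemma C.3, put $k_1=\{(z_0,z_0)\}$ and $k_2=\{(z_m,z_m),(1,1')\}$. Every element of $D$ has exactly one $K$-successor, so none lies in both $A^{\mathcal I_h}$ and $B^{\mathcal I_h}$. This is the only consequence of (7) that the proof uses. ∎

## D Proofs in Section 6.2

### D.1 Definitions and preliminary results

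Let the setting be guarded. Replace each $B\sqsubseteq\exists S$ in $\mathcal T_{12}$ by $B\sqsubseteq\exists S_0$ in $\mathcal T_1$ and $S_0\sqsubseteq S$ in $\mathcal T_{12}$, for a new source role $S_0$. This preserves the translations, since $S_0$ can be interpreted as $S^{\mathcal J}$ after enlarging the source domain. Now $\Theta$ consists only of atoms and negated atoms.

For a basic source role $R$, define
$$\lambda(R)=\{F: B\sqsubseteq F\in\mathcal T_{12},\ \mathcal T_1\models\exists R^-\sqsubseteq B\}.$$
For each role inclusion $R'\sqsubseteq F$ in $\mathcal T_{12}$, let $\rho(R)$ contain $F$ if $\mathcal T_1\models R\sqsubseteq R'$, and $F^-$ if $\mathcal T_1\models R^-\sqsubseteq R'$. Here $F$ may be negated, and $(\neg S)^-=\neg S^-$. Thus $\Theta$ consists of $\Theta_0$ and, for each element $\sigma R$ of $\mathcal U_\infty$, the conditions $\lambda(R)$ on $\sigma R$ and $\rho(R)$ on $(\sigma,\sigma R)$.

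Call $R$ *detached* if $\rho(R)=\emptyset$, and *attached* otherwise. By guardedness, $\rho(R)$ contains an unnegated role whenever $R$ is attached.

Let $Q$ consist of the basic source roles and a copy $R^\circ$ of each attached $R$. Put $\lambda(R^\circ)=\emptyset$ and
$$\mathrm{succ}(R^\circ)=\{R\},\qquad \mathrm{succ}(R)=\{R'\text{ attached}:\mathcal T_1\models\exists R^-\sqsubseteq\exists R'\}.$$

A *position* of $\mathcal J$ is a pair $(q,x)\in Q\times\Delta^{\mathcal J}$. For $R\in\mathrm{succ}(q)$, an *$R$-answer* to it is a position $(R,y)$ such that $(x,y)$ satisfies $\rho(R)$. A set $P$ of positions is *stable* if, for each $(q,x)\in P$, the element $x$ satisfies $\lambda(q)$ and $P$ contains an $R$-answer for every $R\in\mathrm{succ}(q)$. A position is *good* if it lies in a finite stable set, and *bad* otherwise.

The *goals* are the following sets, whose indices do not depend on $\mathcal J$:

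- $\{(R^\circ,a^{\mathcal J})\}$, for each element $aR$ of $\mathcal U_\infty$ with $R$ attached;
- $\{R\}\times\Delta^{\mathcal J}$, for each detached $R$ that ends some element of $\mathcal U_\infty$.

**Lemma D.1.** *$\mathcal J$ is a translation if and only if $\mathcal J\models\Theta_0$ and some stable set meets every goal. A translation is finitely supported if and only if every goal contains a good position.*

**Proof.** Let $h$ satisfy $\Theta$, and send all invisible elements to one element of $\Delta^{\mathcal J}$. The positions $(R,h(\sigma R))$, together with the goals of the first kind, form a stable set that meets every goal. It is finite if $h$ has finite range.

Conversely, let $\mathcal J\models\Theta_0$ and let a stable set $P$ meet every goal. Define $h$ by induction on depth so that $(R,h(\sigma R))\in P$. Use an $R$-answer if $R$ is attached, and the goal for $R$ if it is detached. Then $h$ satisfies $\Theta$, and it has finite range if $P$ is finite.

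The second statement follows because there are finitely many goals and unions of stable sets are stable. ∎

A *refutation* in $\mathcal J$ consists of a set $N$ of positions, a total preorder $\preceq$ on all positions, and a function $\nu$. For each $(q,x)\in N$ such that $x$ satisfies $\lambda(q)$, the function selects $\nu(q,x)\in\mathrm{succ}(q)$. We require that all $\nu(q,x)$-answers to $(q,x)$ lie in $N$ and are strictly below $(q,x)$.

**Lemma D.2.** *In every refutation, all positions in $N$ are bad. Every $\mathcal J$ has a refutation in which $N$ is the set of all bad positions.*

**Proof.** If a finite stable set $P$ met $N$, a $\preceq$-minimal position of $P\cap N$ would have an answer in $P\cap N$ strictly below it. This proves the first statement.

For the second, let $D\subseteq\Delta^{\mathcal J}$ be finite. Let $P_0^D$ consist of the positions $(q,x)$ such that $x\in D$ satisfies $\lambda(q)$. Let $P^D_{i+1}$ consist of those $(q,x)\in P_i^D$ that have an $R$-answer in $P_i^D$ for every $R\in\mathrm{succ}(q)$. Define $\mathrm{rk}_D(\pi)$ as the least $i$ with $\pi\notin P_i^D$, or $\infty$ if there is none.

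The positions of rank $\infty$ form the largest stable subset of $Q\times D$. So a bad position has finite rank for every $D$, and a good position has rank $\infty$ for all sufficiently large $D$.

Take an ultrafilter on the set of finite subsets of $\Delta^{\mathcal J}$ that contains $\{D:x\in D\}$ for every $x$. Put $\pi\preceq\pi'$ if $\mathrm{rk}_D(\pi)\le\mathrm{rk}_D(\pi')$ for almost all $D$, in the sense of this ultrafilter. This is a total preorder.

Let $\pi=(q,x)$ be bad, with $x$ satisfying $\lambda(q)$. Whenever $x\in D$, the rank of $\pi$ is positive and finite. So for some $R\in\mathrm{succ}(q)$, all $R$-answers have smaller rank. As $\mathrm{succ}(q)$ is finite, one $R$ has this property for almost all $D$. Take it as $\nu(\pi)$. Each $R$-answer is then strictly below $\pi$. It also has finite rank for almost all $D$, and is therefore bad. ∎

For a goal $G$, a *$G$-certificate* consists of a model $\mathcal J$ of $\Theta_0$, a stable set $P$ meeting every goal, and a refutation with $G\subseteq N$. By Proposition 5.2 and the two lemmas, there is no FO universal solution if and only if a $G$-certificate exists for some $G$.

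### D.2 Proof of Theorem 6.3

We describe certificates locally. A *type* $t$ consists of a set of target concept names, sets $P_t,N_t\subseteq Q$, a total preorder $\preceq_t$ on $Q$, and a partial function $\nu_t$, subject to two conditions:

- the concept names satisfy $\lambda(q)$ for every $q\in P_t$;
- $\nu_t(q)\in\mathrm{succ}(q)$ is defined exactly for those $q\in N_t$ for which the concept names satisfy $\lambda(q)$.

A set $E$ of basic target roles *satisfies* $\rho(R)$ if it contains all roles that occur unnegated in $\rho(R)$ and none that occur negated.

A *link* from $t_1$ to $t_2$ consists of such a set $E$ and a total preorder on $Q\times\{1,2\}$ that induces $\preceq_{t_1}$ and $\preceq_{t_2}$ on the two copies of $Q$. Whenever $\nu_{t_1}(q)=R$ and $E$ satisfies $\rho(R)$, we require that $R\in N_{t_2}$ and $(R,2)\prec(q,1)$. We require the same with $1$ and $2$ exchanged and the roles in $E$ inverted.

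A set $\mathbb S$ of types *supports* $t$ if, for all $q\in P_t$ and $R\in\mathrm{succ}(q)$, there is a link from $t$ to some $t'\in\mathbb S$ with $R\in P_{t'}$ whose role set satisfies $\rho(R)$. Let $\mathbb S_G$ be the largest set of types that supports all its members and, if $G=\{R\}\times\Delta^{\mathcal J}$, contains only types with $R\in N_t$.

**Lemma D.3.** *Let $\mathsf{Ind}$ be the set of constants of $\mathcal A_1$. A $G$-certificate exists if and only if there are types $t_a\in\mathbb S_G$ for $a\in\mathsf{Ind}$, an interpretation of the target roles on $\mathsf{Ind}$, and a total preorder on $Q\times\mathsf{Ind}$ such that:*

1. *the resulting structure on $\mathsf{Ind}$ satisfies $\Theta_0$;*
2. *for all $a,b\in\mathsf{Ind}$, possibly equal, the roles from $a$ to $b$ and the induced preorder form a link from $t_a$ to $t_b$;*
3. *for each goal $\{(R^\circ,a)\}$ we have $R^\circ\in P_{t_a}$, and also $R^\circ\in N_{t_a}$ if this goal is $G$;*
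4. *for each goal of a detached role $R$, some $t\in\mathbb S_G$ has $R\in P_t$.*

**Proof.** ($\Rightarrow$) In a certificate, each element determines a type, and each pair of elements determines a link. Since $P$ is stable, the set of realized types supports all its members. Since also $G\subseteq N$, this set is contained in $\mathbb S_G$. Pulling back types, roles and the preorder along $a\mapsto a^{\mathcal J}$ gives 1–4.

($\Leftarrow$) Start with the structure on $\mathsf{Ind}$, and add an isolated element for each type required by 4. Give every element, of type $t$ say, a new child for each $q\in P_t$ and $R\in\mathrm{succ}(q)$. Take the child's type and the connecting roles from a link witnessing that $\mathbb S_G$ supports $t$. Repeat this for the new elements forever. The types define $P$, $N$ and $\nu$ on the resulting model $\mathcal J$ of $\Theta_0$. The set $P$ is stable and meets every goal, and $G\subseteq N$.

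To define $\preceq$, assign a rational number to each position. At the constants, choose numbers that induce the given preorder. At each initially isolated element, choose numbers that induce the preorder of its type. At a child, extend the numbers of its parent so that together they induce the preorder of their link. This is possible because the link agrees with the parent's type and $\mathbb Q$ is dense without endpoints. Compare positions by their numbers.

Every $R$ in the range of $\nu$ is attached, so $\rho(R)$ contains an unnegated role. An $R$-answer $(R,y)$ to $(q,x)$ therefore arises only if $x,y$ are both constants or one is a child of the other. In each case the pair carries a link, which puts the answer in $N$ and strictly below $(q,x)$. So we have a refutation. ∎

*Upper bounds.* The set $\Theta_0$ and the list of goals are computable in polynomial time. The numbers of types and links are at most exponential in the size of the setting. Hence $\mathbb S_G$ can be computed in exponential time, by repeatedly deleting unsupported types. The objects chosen in Lemma D.3 have polynomial size, so trying all of them for all $G$ takes exponential time.

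For a fixed setting, the possible sets $\mathbb S_G$ do not depend on the ABox. One can then guess $G$ and these objects, and check them in polynomial time. So non-existence of an FO universal solution is in NP.

*Lower bound.* Satisfiability of conjunctions of clauses $x_1\vee x_2\vee\neg x_3\vee\neg x_4$, where each $x_j$ is a variable or one of the constants $\mathit{true}$ and $\mathit{false}$, is NP-complete [Sch93]. Let $\mathcal T_1$ consist of
$$\exists o^-\sqsubseteq\exists d_j\ \ (1\le j\le4),\qquad \exists o^-\sqsubseteq\exists r,\qquad\exists r^-\sqsubseteq\exists r,$$
$$\exists d_1^-\sqsubseteq F,\qquad\exists d_2^-\sqsubseteq F,\qquad\exists d_3^-\sqsubseteq T,\qquad\exists d_4^-\sqsubseteq T.$$
Let the mapping consist of $c_j\sqsubseteq C_j$ and $d_j\sqsubseteq C_j$ for $1\le j\le4$, together with
$$r\sqsubseteq L,\qquad l\sqsubseteq L,\qquad T\sqsubseteq V,\qquad F\sqsubseteq\neg V.$$
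This setting is guarded. Given a formula, the ABox contains $T(\mathit{true})$, $F(\mathit{false})$ and $\exists o(\mathit{true})$. For each clause $\kappa$ as above, it also contains $l(\kappa,\kappa)$ and $c_j(\kappa,x_j)$ for $1\le j\le4$.

Call an element a *violator* if it has $C_1$- and $C_2$-successors outside $V$, and $C_3$- and $C_4$-successors in $V$. The translations are exactly the models of $\Theta_0$ in which some violator starts an infinite $L$-walk.

If the formula is unsatisfiable, then in every model of $\Theta_0$ some clause is a violator, and it has an $L$-loop. So $\Theta_0$ is a universal solution.

If the formula is satisfiable, take the model of $\Theta_0$ on the constants that has only the required role edges and in which $V$ is a satisfying assignment. It has no violator. Add a disjoint violator with four new successors and an infinite $L$-path of new elements. The result is a translation in which every substitution satisfying $\Theta$ must use the whole path. By Proposition 5.2, there is no FO universal solution. ∎
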